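\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ymax}{y_{\max}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\begin{document}

\title{A Square-Root Law for Coalitions in Cournot Games with Arbitrarily Dependent Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Producers who commit their output before their capacity is known can reduce shortfall penalties by forming coalitions, at the cost of added market power. We study this tradeoff for finitely many producers whose nonnegative capacities have an arbitrary joint distribution. Inverse demand is concave, and the penalty per unit of shortfall is at least the highest price. We show that, for an explicit number of coalitions, the equilibrium welfare loss is bounded by a discrepancy: the distance of the coalitions from scaled copies of the whole market. At fixed total nameplate capacity, a greedy rule therefore loses $O(\sqrt H)$, where $H$ is the Herfindahl index of the nameplate capacities. For $N$ producers of equal nameplate capacity, the loss can be made $O(\min\{d,\sqrt{d\ln(eN/d)}\}/N)$ if the capacities are affine in $d$ factors, and $O(N^{-2/5})$ if one partition must serve many forecasts. All three bounds are optimal in the worst case when total nameplate capacity is at least twice the demand at price zero. With linear demand, it is NP-hard to distinguish an optimal loss of zero from one of order $N^{-1/2}$. Finally, for equal nameplate capacities, a cap on coalition size alone yields approximately stable coalitions with loss and instability $O(N^{-1/3})$.
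\end{abstract}

\begin{IEEEkeywords}
Cournot Games, Coalitions, Efficiency, Discrepancy, Electricity Markets
\end{IEEEkeywords}

\section{Introduction}

In a {\em Cournot game}, firms choose quantities and the price is set by their total. Zhang, Johari and Rajagopal \cite{ZJR} introduced a version with {\em production uncertainty}: a firm chooses its quantity before it learns its capacity, and pays for any shortfall. Wind and solar farms that bid in a day-ahead electricity market are the leading example.

Such a market can fail in two ways. Small firms bear risks that would cancel in the aggregate, while large coalitions withhold output to raise the price. A regulator must therefore decide how many coalitions there should be, and who should be in them. It is shown in \cite{ZJR} that about $N^{1/3}$ equal groups of $N$ firms lose $O(N^{-2/3})$ of the optimal welfare. There the firms are identically distributed, mean capacity exceeds the efficient output, and the capacities are independent, weakly correlated, or independent up to one additive shock.

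Real producers differ in size and technology, and the weather couples them in ways that no simple model captures. Once firms differ, the membership of a coalition matters as much as its size, and the equilibrium is no longer symmetric. Finding good coalitions of finitely many heterogeneous firms is posed as an open problem in \cite{ZJR}. The companion paper \cite{ZJR2} notes the lack of a general theory for correlated producers, and groups them by a greedy heuristic with no guarantee.

We develop such a theory for nonnegative capacities, concave inverse demand, and a linear penalty whose rate is at least the highest price. Its guiding idea is that a coalition need not average its risk away. It is enough that it carry a proportional share of the risk of the whole market, and this can be arranged under any dependence.

Our main contributions are as follows. {\em First}, we give a formula for the number of coalitions under which the equilibrium loss is bounded by the discrepancy of the partition (Theorem \ref{thm:disc}). This yields a square-root law: a greedy rule loses $O(\sqrt H)$, where $H$ is the Herfindahl index of nameplate capacities. For every size profile, there is a joint distribution under which no partition does better in order of magnitude (Theorem \ref{thm:sqrt}). {\em Second}, it is NP-hard to improve on this order, even when a lossless partition exists (Theorem \ref{thm:hard}). {\em Third}, for firms of equal nameplate capacity that are affine in $d$ common factors, we find the order of the worst-case loss for all $N$ and $d$ (Theorem \ref{thm:factor}). Finally, again for equal nameplate capacities, we consider coalitions that are fixed before the forecast is known. The worst-case loss is $\Theta(N^{-2/5})$ if the regulator imposes them (Theorem \ref{thm:long}). If it only caps their size, the best guarantee on loss plus instability is $\Theta(N^{-1/3})$ (Theorem \ref{thm:stable}). In these rates the total nameplate capacity is fixed, and the lower bounds require it to be at least twice the demand at price zero.

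The tension between diversification and competition was studied earlier by Yosha \cite{Yosha}, for financial intermediaries in a replicated economy. Work on sharing profit within a wind aggregate, such as \cite{Baeyens,Khazaei}, concerns a single coalition. Efficiency losses in Cournot games with given cost functions are bounded in \cite{JT}, and we use the same device of linearizing costs at the equilibrium. In our problem the cost functions are themselves chosen, through the partition. To our knowledge, no earlier efficiency rate for this problem allows heterogeneous firms or general dependence.

Several of our tools come from other areas. The partitions use rounding at a vertex of a polytope \cite{BF} and the recursive halving of Doerr and Srivastav \cite{DS}. Manurangsi and Suksompong \cite{MS} applied multicolor discrepancy to fair division, where no market game follows the partition. Our hardness proof starts from set splitting \cite{Gur}, as do those of \cite{CNN,SZ}. Our stability notion combines the approximate cores of \cite{SS,SW} with the $\delta$-model of Hart and Kurz \cite{HK}, and the payments are dual prices as in \cite{Owen,CZ}. The incentive of a Cournot firm to divide itself \cite{BCJ} drives the last lower bound.

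Section \ref{sec:model} describes the model. Section \ref{sec:main} contains the discrepancy bound, the square-root law and the hardness result. Section \ref{sec:factor} treats common factors, Section \ref{sec:long} treats long-lived coalitions, and Section \ref{sec:con} concludes. The proofs are in the appendices.

\section{Technical Preliminaries}\label{sec:model}

Firm $i\in[N]=\{1,\dots,N\}$ has a random capacity $X_i$. In the first stage quantities are committed, and a total commitment $y$ is paid the price $p(y)$. In the second stage the capacities are realized, and each unit of shortfall costs $1$. Production is free. The next two assumptions hold throughout.

\begin{assumption}\label{as:p}
The function $p$ is concave and differentiable on $[0,\infty)$, with $0<p(0)\le1$ and $p'(0)<0$.
\end{assumption}

\begin{assumption}\label{as:X}
Each $X_i$ is nonnegative and has a finite second moment.
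\end{assumption}

The joint distribution is otherwise arbitrary, and may have atoms. Nonnegativity and the condition $p(0)\le1$ are additions to the model of \cite{ZJR}. The latter says that a firm cannot profit by selling output that it is sure not to have.

Let $\ymax$ be the zero of $p$, and set
\[
b=|p'(0)|,\qquad \beta=|p'(\ymax)|,\qquad \kappa=\beta\ymax .
\]
Then $b\le|p'|\le\beta$ on $[0,\ymax]$, and $b\ymax\le p(0)\le\kappa$.

To state rates, we fix a total nameplate capacity $B$. We say that the firms have {\em shares} $s_1,\dots,s_N\ge0$ if $\sum_is_i=1$ and $X_i\le Bs_i$ for all $i$. They have {\em equal shares} if $X_i\le\xi:=B/N$ for all $i$. This bounds their capacities but does not make their distributions equal. We take $B\ge2\ymax$, which only the lower bounds use. Constants in $O$, $\Omega$ and $\Theta$ depend only on $p$ and $B$.

\subsection{Coalitions}

For $S\subseteq[N]$ and $x\in\R$, let
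\[
X(S)=\sum_{i\in S}X_i,\qquad C_S(x)=\E[(x-X(S))^+].
\]
We write $X$ and $C$ when $S=[N]$. A partition $\mP=(S_1,\dots,S_K)$ of $[N]$ defines a game in which group $k$ bids $x_k\ge0$ and earns $x_kp(\sum_lx_l)-C_{S_k}(x_k)$. For $y\in[0,\ymax]$, define
\begin{equation}\label{eq:r}
r_S(y)=\min\{x\ge0:\ \Pr(X(S)\le x)+|p'(y)|\,x\ge p(y)\}.
\end{equation}
The following description of the equilibrium is standard; compare \cite{SY}.

\begin{proposition}\label{prop:NE}
The game has a unique pure Nash equilibrium. Its total $y$ is the unique solution in $[0,\ymax]$ of $y=\sum_kr_{S_k}(y)$, and its bids are $x_k=r_{S_k}(y)$. The number $g_k=p(y)-|p'(y)|x_k$ is a subgradient of $C_{S_k}$ at $x_k$. In particular, $g_k\in[0,1]$ and $x_k\le p(y)/b$.
\end{proposition}

The proof is given in Appendix \ref{app:NE}. Since $p\le1$, a group never bids more than its largest possible capacity. We allow empty groups; they bid zero and do not affect the others.

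\subsection{The System Operator and the Efficiency Loss}

Let $U(z)=\int_0^zp$ for $z\ge0$, and extend $U$ concavely by $U(z)=p(0)z$ for $z<0$. As in \cite{ZJR}, the benchmark is an operator who pools all capacities and obtains $W^*=\max_z\,[U(z)-C(z)]$. The maximizer $y^*$ is unique and lies in $[0,\ymax]$. An operator who commits $z$ instead of $y^*$ loses
\[
w(z)=W^*-U(z)+C(z).
\]
The function $w$ is convex and nonnegative, and tends to infinity in both directions. Since $U'\le p(0)$, $C$ is nondecreasing, and $p'\le-b$, we have
\begin{equation}\label{eq:w}
w(z)\le p(0)(y^*-z)\ \text{ for }z\le y^*,\qquad
w(z)\ge\tfrac b2(z-y^*)^2\ \text{ for }z\ge0 .
\end{equation}

\begin{definition}
The {\em loss} of a partition with equilibrium bids $x_k$ and total $y$ is
\[
L(\mP)=W^*-U(y)+\sum_kC_{S_k}(x_k).
\]
The {\em optimal loss} $L^*$ is the minimum of $L(\mP)$ over all partitions, into any number of groups of any sizes.
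\end{definition}

The welfare ratio of \cite{ZJR} is $1-L(\mP)/W^*$. Subadditivity of the positive part gives $L(\mP)\ge w(y)$. Hence the loss also controls output: $|y-y^*|\le\sqrt{2L(\mP)/b}$.

\section{Heterogeneous Firms}\label{sec:main}

\subsection{Efficiency and Discrepancy}

For a partition into $K$ groups, define the random deviations
\[
D_k=X(S_k)-X/K .
\]
They all vanish when every group is a scaled copy of the market. Given a tolerance $t>0$, let
\begin{equation}\label{eq:K}
I(t)=\{z\in\R:\ w(z)\le6\kappa t\},\qquad K(t)=\Big\lceil\frac{|I(t)|}{3t}\Big\rceil ,
\end{equation}
where $|I(t)|$ is the length of this interval of nearly optimal commitments. The function $K(\cdot)$ depends only on $p$ and on the distribution of the total capacity. The next theorem is the basis of this section and the next.

\begin{theorem}\label{thm:disc}
Under Assumptions \ref{as:p} and \ref{as:X}, for every $t>0$, every partition $\mP$ into $K(t)$ groups satisfies
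\[
L(\mP)\le9\kappa t+2\sum_k\E\big[(|D_k|-t)^+\big].
\]
\end{theorem}

The proof is in Appendix \ref{app:disc}. The loss is linear in the deviation $t$ allowed to {\em each} group, with no factor of $K$, although the deviations may add up to $Kt$.

The reason is that the two sources of inefficiency are governed by the same quantity, in opposite ways. If $I(t)$ is short, deviations are expensive. But then the marginal social cost of withholding is large, so the markups of a few competitors cause little of it. If $I(t)$ is long, many competitors may be needed, but the market tolerates large deviations. Formula \eqref{eq:K} balances the two effects in every market.

\begin{example}
Let $p(y)=1-y$. If $X$ is uniform on $[0,1]$, then $w(z)=(z-\frac12)^2$ on $[0,1]$, and $K(t)=\lceil\sqrt{8/(3t)}\rceil$ for $t\le1/24$. If $X\equiv\frac12$, then $w(z)\ge\frac12|z-\frac12|$, and $K(t)\le8$ for all $t$. The efficient output is $\frac12$ in both markets.
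\end{example}

\subsection{The Square-Root Law}

The {\em greedy rule} starts with $K$ empty groups and takes the firms in order. It adds firm $i$ to the first group $S_k$ that minimizes $\E[X_iX(S_k)]$. The {\em lottery} assigns the firms to the $K$ groups independently and uniformly.

\begin{theorem}\label{thm:sqrt}
Let Assumptions \ref{as:p} and \ref{as:X} hold.
\begin{enumerate}
\item Let $\tau=\sum_i\E[X_i^2]>0$ and $K=K(\sqrt{\tau/(18\kappa)})$. The greedy rule gives a partition with
\[
L(\mP)\le\sqrt{18\kappa\tau},
\]
and the lottery satisfies the same bound in expectation. If the firms have shares $s_i$ and $H=\sum_is_i^2$, the bound is at most $B\sqrt{18\kappa H}$.
\item Let $B\ge2\ymax$. For every $N$ and every vector of shares, there are capacities with these shares for which $L^*=\Omega(\sqrt H)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:sqrt}. Thus small firms can always be grouped almost efficiently, however they are correlated. The worst-case loss is determined, up to constants, by the concentration index that competition authorities already use.

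With equal shares the worst case is $\Theta(N^{-1/2})$, so the rate $N^{-2/3}$ of \cite{ZJR} is not universal. That rate survives when the {\em total} capacity has a bounded density, and it then needs neither independence nor identical distributions.

\begin{proposition}\label{prop:smooth}
Suppose that the firms have equal shares and that $X$ has a density bounded by $M$. The lottery with $K$ groups has expected loss at most $\kappa^2/(2bK^2)+MB^2K/(2N)$.
\end{proposition}

The proof is given in Appendix \ref{app:smooth}.

\subsection{Computing Coalitions}

Suppose that $p(y)=1-y$ and that the joint distribution is given as a finite list of scenarios with rational entries. The functions \eqref{eq:r} are then piecewise linear, and the loss of a given partition can be computed in polynomial time. The greedy rule gives the same nonempty groups for all $K\ge N$. Trying $K=1,\dots,N$ therefore attains the bound of Theorem \ref{thm:sqrt} in polynomial time.

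Some markets admit far better partitions than that bound suggests. The next theorem shows that in general they are hard to find.

\begin{theorem}\label{thm:hard}
Let $p(y)=1-y$. There is an absolute constant $c>0$ such that, for markets given by scenario lists with $0\le X_i\le2/N$, it is NP-hard to distinguish $L^*=0$ from $L^*\ge c/\sqrt N$.
\end{theorem}

The proof is in Appendix \ref{app:hard}. Unless $\mathrm{P}=\mathrm{NP}$, the best worst-case additive error of a polynomial-time algorithm for the regulator's problem on these markets is therefore $\Theta(N^{-1/2})$, and the greedy rule attains it.

\section{Firms with Common Factors}\label{sec:factor}

We call a market a {\em $d$-factor market} if $X_i=a_{i0}+\sum_{j=1}^da_{ij}Z_j$ for some numbers $a_{ij}$ and random variables $Z_1,\dots,Z_d$. The factors may have any joint distribution; they could be the outputs of reference turbines in $d$ regions. Every market is an $N$-factor market.

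\begin{theorem}\label{thm:factor}
Let $1\le d\le N$ and $B\ge2\ymax$. The supremum of $L^*$ over all $d$-factor markets of $N$ firms with equal shares is
\[
\Theta\left(\frac1N\min\Big\{d,\ \sqrt{d\ln(eN/d)}\Big\}\right).
\]
\end{theorem}

The proof is in Appendix \ref{app:factor}. The worst-case loss falls from order $N^{-1/2}$ to order $1/N$ as the number of factors falls to a constant. Common factors leave little room for diversification, but the operator cannot diversify them either. They make it easier for a small group to reproduce the whole market.

\section{Long-Lived Coalitions}\label{sec:long}

So far the partition could be fitted to a single distribution. In practice a coalition bids on many days, under different forecasts. We model this as follows.

\begin{assumption}\label{as:f}
After the partition is fixed, one of finitely many forecasts is drawn and announced. The groups then play the game of Section \ref{sec:model} with the conditional distribution of the capacities. The firms have equal shares.
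\end{assumption}

Let $\bar L(\mP)$ be the loss averaged over forecasts, each measured against the operator who knows that forecast. Let $\pi(S;\mP)$ be the equilibrium profit of a group $S$ of $\mP$ under a given forecast, and let $\bar\pi(S;\mP)$ be its average.

\subsection{Imposed Coalitions}

One forecast may call for many groups and another for few. This changes the exponent.

\begin{theorem}\label{thm:long}
Under Assumption \ref{as:f}, the lottery with $\lceil N^{1/5}\rceil$ groups has expected average loss $O(N^{-2/5})$. If $B\ge2\ymax$, then for every $N$ there is a market with two forecasts in which every partition has $\bar L(\mP)=\Omega(N^{-2/5})$.
\end{theorem}

The proof is in Appendix \ref{app:long}. In the worst case, a regulator who knows only $N$ does as well, up to a constant factor, as one who knows every distribution.

\subsection{Voluntary Coalitions}

It is suggested in \cite{ZJR2} that the regulator could cap the size of coalitions and leave the rest to the firms. To examine this, let $\mP^S$ be the partition obtained when the firms in $S$ leave their groups and form a new one. The remaining members of each group stay together, and all bids move to the new equilibrium.

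\begin{definition}
An {\em outcome} under the cap $n$ is a partition $\mP$ into groups of at most $n$ firms, with payments $u_i$ such that $\sum_{i\in S}u_i=\bar\pi(S;\mP)$ for each group $S$. For $\varepsilon\ge0$, it is {\em $\varepsilon$-stable} if every set $S$ of at most $n$ firms satisfies
\[
\bar\pi(S;\mP^S)\le\sum_{i\in S}u_i+\varepsilon\frac{|S|}{N}.
\]
\end{definition}

Thus a switching cost of $\varepsilon/N$ per firm deters every permitted deviation.

\begin{theorem}\label{thm:stable}
Let Assumption \ref{as:f} hold.
\begin{enumerate}
\item Under the cap $n=\lceil N/\lceil N^{1/3}\rceil\rceil$, every market has an $O(N^{-1/3})$-stable outcome, and every $\varepsilon$-stable outcome has $\bar L(\mP)\le\varepsilon+O(N^{-1/3})$.
\item If $B\ge2\ymax$, then for every $N$ there is a market in which, under any cap, every $\varepsilon$-stable outcome has $\bar L(\mP)+\varepsilon=\Omega(N^{-1/3})$.
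\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:stable}. Its second part uses only deviations by subsets of existing groups. So in that market, for large $N$, any partition that attains the rate $N^{-2/5}$ gives some of its members an incentive to secede. To reach that rate, a regulator would have to discourage splitting.

\section{Conclusion}\label{sec:con}

Efficient coalitions do not require independent or identical producers. They require groups that resemble the whole market, in a number set by the width of the operator's range of nearly optimal commitments. This gives a loss of order $\sqrt H$ under any dependence. The order is the best possible in the worst case and, for equal shares, the best possible for polynomial-time algorithms unless $\mathrm{P}=\mathrm{NP}$.

Two questions remain open. {\em First}, our penalty is exogenous. We have not addressed the other problem posed in \cite{ZJR}, in which shortfalls are settled in a strategic spot market. {\em Second}, the lower bound of Theorem \ref{thm:stable} uses two forecasts. We do not know whether voluntary coalitions can attain the square-root law when there is only one.

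\appendices

\section{Proof of Proposition \ref{prop:NE}}\label{app:NE}

\begin{proof}
A bid of zero earns zero, so an equilibrium has total $y\le\ymax$. Each payoff is concave in the group's own bid. A profile with total $y\le\ymax$ is therefore an equilibrium if and only if
\[
\Pr(X(S_k)<x_k)\le p(y)-|p'(y)|x_k\le\Pr(X(S_k)\le x_k)\quad\text{for all }k.
\]
(At $x_k=0$ the left inequality holds automatically.) This says that $g_k$ is a subgradient of $C_{S_k}$ at $x_k$.

The function of $x$ in \eqref{eq:r} increases at rate at least $b$. Hence the condition is equivalent to $x_k=r_{S_k}(y)$, and $r_S$ is continuous because $p$ and $p'$ are. Also, $r_S$ is nonincreasing and $r_S(\ymax)=0$. So $y=\sum_kr_{S_k}(y)$ has exactly one solution in $[0,\ymax]$.
\end{proof}

\section{Proof of Theorem \ref{thm:disc}}\label{app:disc}

We first compare the equilibrium with an equal division of any total $z$.

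\begin{lemma}\label{lem:key}
Let $\mP$ have $K$ groups and equilibrium total $y$. For every $z\in\R$,
\begin{equation}\label{eq:key}
L(\mP)\le W^*-U(z)+\sum_kC_{S_k}(z/K)+\frac\kappa K(z-y)^+ .
\end{equation}
Moreover,
\begin{equation}\label{eq:key2}
L(\mP)\le\sum_kC_{S_k}(y^*/K)-C(y^*)+\frac{\kappa^2}{2bK^2}.
\end{equation}
\end{lemma}

\begin{proof}
By Proposition \ref{prop:NE}, and since $\sum_kx_k^2\ge y^2/K$ and $|p'(y)|y\le\kappa$,
\begin{align*}
\sum_k\big[C_{S_k}(z/K)-C_{S_k}(x_k)\big]&\ge\sum_kg_k\Big(\frac zK-x_k\Big)
=p(y)(z-y)-|p'(y)|\Big(\frac{yz}K-\sum_kx_k^2\Big)\\
&\ge p(y)(z-y)-\frac\kappa K(z-y)^+ .
\end{align*}
Concavity gives $p(y)(z-y)\ge U(z)-U(y)$, and \eqref{eq:key} follows. For $z=y^*$, strong concavity gives $p(y)(z-y)\ge U(z)-U(y)+\frac b2(z-y)^2$. Then \eqref{eq:key2} follows from $\kappa u/K-bu^2/2\le\kappa^2/(2bK^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
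Write $L=L(\mP)$, $\ell=6\kappa t$, $\Gamma=\sum_k\E[(|D_k|-t)^+]$ and $I(t)=[z-h,z+h]$. Then $w(z\pm h)=\ell$. By \eqref{eq:w}, $2h\ge\ell/p(0)\ge6t$. Hence $K=\lceil2h/(3t)\rceil$ satisfies
\begin{equation}\label{eq:Kb}
\frac{4\kappa h}{\ell}\le K\le\frac ht .
\end{equation}
We apply \eqref{eq:key} at the midpoint $z$ and bound its terms in turn.

{\em Uncertainty.} For $a\in\R$, let $\chi$ be the affine function that agrees with $u\mapsto(a-u)^+$ at $u=\pm h$. Then
\[
(a-u)^+\le\chi(u)+(|u|-h)^+\quad\text{for all }u.
\]
For $|u|\le h$ this is convexity. For $|u|>h$ it holds because both $\chi$ and $(a-u)^+$ have slopes in $[-1,0]$. Take $a=z-X$ and $u=KD_k$, and average over $k$. Since $\sum_kD_k=0$, the average of $\chi(KD_k)$ is $\chi(0)$. Therefore
\[
\sum_k\Big(\frac zK-X(S_k)\Big)^+\le\frac{(z-h-X)^++(z+h-X)^+}2+\sum_k\Big(|D_k|-\frac hK\Big)^+ .
\]
Take expectations, and use $h/K\ge t$ and the concavity of $U$. This gives
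\begin{equation}\label{eq:risk}
W^*-U(z)+\sum_kC_{S_k}(z/K)\le\frac{w(z-h)+w(z+h)}2+\Gamma=\ell+\Gamma .
\end{equation}

{\em Market power.} We may assume $L>\ell$. We claim that $(z-y)^+\le h(2L/\ell-1)$. This is clear if $y\ge z-h$. Otherwise, note that $w$ falls from $\ell$ to $0$ between $z-h$ and $y^*$, over a distance of at most $2h$. By convexity,
\[
L\ge w(y)\ge\ell+\frac\ell{2h}(z-h-y),
\]
which is the claim. With \eqref{eq:Kb}, we obtain $\frac\kappa K(z-y)^+\le L/2-\ell/4$.

Substituting this and \eqref{eq:risk} into \eqref{eq:key} gives $L\le\frac34\ell+\Gamma+L/2$. Hence $L\le9\kappa t+2\Gamma$.
\end{proof}

\section{Proof of Theorem \ref{thm:sqrt}}\label{app:sqrt}

\begin{proof}[Proof of part 1]
Let $T$ be the set of firms assigned so far, and let $V=\sum_k\E[X(S_k)^2]-\E[X(T)^2]/K$. Adding firm $i$ to group $k$ increases $V$ by
\[
2\,\E\big[X_i\big(X(S_k)-X(T)/K\big)\big]+(1-1/K)\,\E[X_i^2].
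\]
The first term averages to zero over $k$. It is thus nonpositive for the greedy rule, and has mean zero for the lottery. At the end, $V=\sum_k\E[D_k^2]\le\tau$, in expectation for the lottery. Since $(u-t)^+\le u^2/(4t)$, Theorem \ref{thm:disc} bounds the loss by $9\kappa t+\tau/(2t)$. At $t=\sqrt{\tau/(18\kappa)}$ this equals $\sqrt{18\kappa\tau}$.
\end{proof}

Our lower bounds use markets with constant total capacity. We collect the facts needed about them.

\begin{lemma}\label{lem:const}
Suppose $X\equiv\mu$, where $\eta=p(\mu)\in(0,\frac12]$. Let $\phi(u)=u^+-\eta u$, so that $\phi(u)\ge\eta|u|$. Then every partition satisfies
\begin{equation}\label{eq:const}
L(\mP)\ge\sum_k\E\,\phi(x_k-X(S_k)),\qquad x_k\le\frac{\eta+\beta\sqrt{2L(\mP)/b}}{b}.
\end{equation}
\end{lemma}

\begin{proof}
Since $W^*\ge U(\mu)$ and $\sum_k(x_k-X(S_k))=y-\mu$,
\[
L(\mP)\ge\big[U(\mu)-U(y)-\eta(\mu-y)\big]+\sum_k\E\,\phi(x_k-X(S_k)).
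\]
The bracket is at least $\frac b2(\mu-y)^2$. This gives the first claim, and also $|y-\mu|\le\sqrt{2L(\mP)/b}$. The second claim follows from $bx_k\le p(y)\le\eta+\beta|y-\mu|$.
\end{proof}

Let $Y=\sum_j\alpha_j\sigma_j$, where the $\sigma_j$ are uniform signs that are at least $4$-wise independent. Then $\E Y^4\le3(\E Y^2)^2$, and H\"older's inequality gives the first bound below. The second follows because $\E Y=0$ implies $\E|Y|\le2\,\E|x-Y|$:
\begin{equation}\label{eq:kh}
\E|Y|\ge\frac{\|\alpha\|_2}{\sqrt3},\qquad \E\,\phi(x-Y)\ge\frac{\eta\|\alpha\|_2}4\quad\text{for all }x\in\R .
\end{equation}

For an integer $q\ge1$, define $\eta$ and $\mu$ by
\begin{equation}\label{eq:eta}
p(\mu)=\eta=\frac{b\ymax}{16q}.
\end{equation}
Then $\eta\le1/(16q)$. Also $\ymax/2\le\mu<\ymax$, because $p(\ymax/2)\ge b\ymax/2$. Suppose that $X\equiv\mu$ and $L(\mP)\le b\eta^2/(2\beta^2)$. Then \eqref{eq:const} gives $x_k\le2\eta/b\le\mu/(4q)$. So a group with mean capacity $\theta\mu$ satisfies
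\begin{equation}\label{eq:large}
\E\,\phi(x_k-X(S_k))\ge\eta(\theta\mu-x_k)\ge\frac{\eta\mu\theta}2\qquad\text{if }\theta>\frac1{2q}.
\end{equation}

\begin{proof}[Proof of part 2]
Take $q=1$ in \eqref{eq:eta}. With independent uniform signs $\sigma_j$, let
\begin{equation}\label{eq:bad}
X_i=\mu s_i\Big(1+\frac12\Big(\sigma_i-\sum_js_j\sigma_j\Big)\Big).
\end{equation}
Then $0\le X_i\le2\mu s_i\le Bs_i$ and $X\equiv\mu$. A group $S$ with $\theta=\sum_{i\in S}s_i$ has
\begin{equation}\label{eq:baddev}
X(S)-\theta\mu=\frac\mu2\sum_js_j(\one\{j\in S\}-\theta)\sigma_j .
\end{equation}
Suppose $L(\mP)\le b\eta^2/(2\beta^2)$. If $\theta\le\frac12$, the coefficients in \eqref{eq:baddev} have norm at least $\mu\theta\sqrt H/2$. By \eqref{eq:kh}, the group then contributes at least $\eta\mu\theta\sqrt H/8$ to the sum in \eqref{eq:const}. If $\theta>\frac12$, the same holds by \eqref{eq:large}. The values of $\theta$ sum to $1$. Hence every partition has loss at least $\min\{b\eta^2/(2\beta^2),\,\eta\mu\sqrt H/8\}=\Omega(\sqrt H)$.
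\end{proof}

\section{Proof of Proposition \ref{prop:smooth}}\label{app:smooth}

\begin{proof}
Fix $k$ and let $\zeta_i=K\one\{i\in S_k\}-1$. These variables are independent, with mean $0$ and variance $K-1$, and $KX(S_k)=X+\sum_i\zeta_iX_i$.

For convex $\psi$, the quantity $\E\,\psi(\sum_i\zeta_i\alpha_i)$ is convex in each $\alpha_i$, and by Jensen's inequality it is smallest at $\alpha_i=0$. It is therefore nondecreasing in $\alpha_i\ge0$. Condition on the capacities, take $\psi(u)=(y^*-X-u)^+$, and raise each $\alpha_i$ from $X_i$ to $\xi$. Since $C'$ is $M$-Lipschitz, we obtain
\[
K\,\E\,C_{S_k}(y^*/K)\le\E\,C\Big(y^*-\xi\sum_i\zeta_i\Big)\le C(y^*)+\frac M2\xi^2N(K-1).
\]
Average over $k$ and apply \eqref{eq:key2}.
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

We use the following result of Guruswami \cite{Gur}, in the form of \cite[Lemma 3.2]{SZ}. Consider families of $4$-element sets in which each element lies in at most three sets. There is $\gamma>0$ such that it is NP-hard to distinguish two cases:
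\begin{itemize}
\item[(Y)] some subset $S$ of the ground set meets every set in exactly two elements;
\item[(N)] every subset $S$ fails to do so for at least a fraction $\gamma$ of the sets.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Delete unused elements and take two disjoint copies of the instance. This gives sets $A_1,\dots,A_m\subseteq[N]$ with $N/4\le m\le3N/4$. Case (N) is preserved. In case (Y) we may take $|S|=N/2$, by using complementary solutions in the two copies.

Let $\sigma_1,\dots,\sigma_m$ be $4$-wise independent uniform signs on a sample space constructed in polynomial time \cite{ABI}. Put $\mu=\frac23$, so that $\eta=\frac13$, and let
\[
X_i=\frac\mu N\Big(1+\frac16\sum_j\Big(\one\{i\in A_j\}-\frac4N\Big)\sigma_j\Big).
\]
The inner sum is at most $3+4m/N\le6$ in absolute value. So $0\le X_i\le2/N$, and $X\equiv\mu$. For $\theta=|S|/N$,
\begin{equation}\label{eq:harddev}
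X(S)-\theta\mu=\frac\mu{6N}\sum_j\big(|S\cap A_j|-4\theta\big)\sigma_j .
\end{equation}

In case (Y), both $S$ and its complement have constant capacity $\frac13$. By Proposition \ref{prop:NE}, each bids $\frac13$. The total is $y^*=\frac23$ and there is no shortfall, so $L^*=0$.

In case (N), it suffices to consider a partition with $L(\mP)\le10^{-3}$. By \eqref{eq:const}, every bid is below $0.38$. A group with $\theta>0.6$ would then give $L(\mP)\ge\frac13(0.4-0.38)>10^{-3}$. So all groups have $\theta\le0.6$, and some union $S$ of groups has $\theta\in[0.3,0.6]$.

For this $S$ we have $4\theta\in[1.2,2.4]$, and $|S\cap A_j|\ne2$ for at least $\gamma N/4$ indices $j$. For each of them, $\big||S\cap A_j|-4\theta\big|\ge0.2$. The function $\phi$ is nonnegative and subadditive. Hence \eqref{eq:const}, \eqref{eq:kh} and \eqref{eq:harddev} give
\[
L(\mP)\ge\E\,\phi\Big(\sum_{k:S_k\subseteq S}x_k-X(S)\Big)\ge\frac\eta4\cdot\frac\mu{6N}\cdot0.2\sqrt{\gamma N/4}.
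\]
This is a constant multiple of $N^{-1/2}$.
\end{proof}

\section{Proof of Theorem \ref{thm:factor}}\label{app:factor}

Here and in Appendix \ref{app:stable} we use recursive halving. Start from the pair $([N],K)$. Replace each pair $(T,k)$ with $k\ge2$ by $(T',\lfloor k/2\rfloor)$ and $(T\setminus T',\lceil k/2\rceil)$, for some $T'\subseteq T$. The final pairs give $K$ groups. Along the path $(T_0,k_0),(T_1,k_1),\dots$ to a group, its deviation telescopes:
\begin{equation}\label{eq:tele}
D=\sum_{j\ge1}\frac{\Delta_j}{k_j},\qquad \Delta_j=X(T_j)-\frac{k_j}{k_{j-1}}X(T_{j-1}).
\end{equation}
Since $k_{j-1}\ge\frac32k_j$ and the last $k_j$ is $1$,
\begin{equation}\label{eq:geo}
\sum_jk_j^{-2}\le2,\qquad\sum_jk_j^{-1}\le3,\qquad\sum_jk_j^{-1/2}\le6 .
\end{equation}

\begin{proof}[Proof of the upper bound]
We describe two random partitions. The first is a recursive halving. Let $a_i=(a_{i0},\dots,a_{id})$. To split $(T,k)$, take a vertex $f$ of the nonempty polytope
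\[
\Big\{f\in[0,1]^T:\ \sum_{i\in T}f_ia_i=\frac{\lfloor k/2\rfloor}k\sum_{i\in T}a_i\Big\}.
\]
It has at most $d+1$ fractional coordinates. Put each $i$ into $T'$ independently with probability $f_i$. Given the capacities and the earlier splits, $\Delta_j$ is a sum of at most $d+1$ independent centered terms, each confined to an interval of length $\xi$. By \eqref{eq:tele}, \eqref{eq:geo} and Hoeffding's lemma,
\[
|D_k|\le6d\xi,\qquad \E\,e^{\nu D_k}\le e^{\nu^2d\xi^2/2}\quad\text{for all }\nu\in\R .
\]
Theorem \ref{thm:disc} with $t=6d\xi$ now gives $L^*\le54\kappa d\xi$.

The second partition is for $K\le N$. Add dummy firms of capacity zero to form $\lceil N/K\rceil$ blocks of $K$ firms. Match each block to the groups by an independent uniform permutation. Given the capacities, $D_k$ is a sum of $\lceil N/K\rceil$ independent centered terms, each confined to an interval of length $\xi$. Hence $\E\,e^{\nu D_k}\le e^{\nu^2(N/K)\xi^2/2}$.

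Now let $t=\xi\sqrt{2d\ln(eN/d)}$ and $K=K(t)$. If $K>N$, singletons and empty groups have $|D_k|\le\xi\le t$, so $L^*\le9\kappa t$. Otherwise let $m=\min\{d,N/K\}$. One of the two partitions satisfies $\Pr(|D_k|>u)\le2e^{-u^2/(2m\xi^2)}$ for all $k$ and $u>0$. The function $u\ln(eN/u)$ increases on $(0,N]$, so
\[
m\ln(eK)\le m\ln(eN/m)\le d\ln(eN/d).
\]
Thus $t^2\ge2m\xi^2\ln(eK)$. Integrating the tail bound gives
\[
\sum_k\E[(|D_k|-t)^+]\le K\,\frac{2m\xi^2}t\,e^{-t^2/(2m\xi^2)}\le t .
\]
By Theorem \ref{thm:disc}, the expected loss is at most $(9\kappa+2)t$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Take $q=\lfloor\sqrt{N/d}\rfloor$ in \eqref{eq:eta}. Since $qd\le N$, there are disjoint sets $A_1,\dots,A_d$ of $q$ firms each. With independent uniform signs $\sigma_j$, let
\[
X_i=\frac\mu N\Big(1+\frac12\sum_{j=1}^d\Big(\one\{i\in A_j\}-\frac qN\Big)\sigma_j\Big).
\]
This is a $d$-factor market with $0\le X_i\le2\mu/N$ and $X\equiv\mu$. A group $S$ with $\theta=|S|/N$ has
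\[
X(S)-\theta\mu=\sum_j\alpha_j\sigma_j,\qquad\alpha_j=\frac\mu{2N}\big(|S\cap A_j|-q\theta\big).
\]
If $L(\mP)>b\eta^2/(2\beta^2)$, then $L(\mP)=\Omega(d/N)$ and we are done. Assume otherwise, so that \eqref{eq:large} applies.

Consider a group with $\theta\le1/(2q)$. Since $|S\cap A_j|$ is an integer, $|\alpha_j|\ge\mu q\theta/(2N)$ for every $j$. Let $J=\min\{d,\lfloor\log_2(1/\eta)\rfloor\}$. Divide the indices $j$ into $J$ blocks of size at least $d/(2J)$, and let $Y_l$ be the sum of $\alpha_j\sigma_j$ over block $l$. Set
\[
\lambda=\eta\prod_{l=1}^J(1-\operatorname{sgn}Y_l).
\]
Then $0\le\lambda\le1$, so $\phi(u)\ge(\lambda-\eta)u$. The $Y_l$ are independent and symmetric, so $\E\lambda=\eta$ and $\E[\lambda Y_l]=-\eta\,\E|Y_l|$. Using \eqref{eq:kh}, we find for every bid $x$ that
\[
\E\,\phi(x-X(S))\ge\eta\sum_l\E|Y_l|\ge\frac{\eta\mu\theta}2\cdot\frac{q\sqrt{Jd/6}}N .
\]
A group with $\theta>1/(2q)$ satisfies the final bound at its equilibrium bid, by \eqref{eq:large} and $q\sqrt{Jd}\le N$.

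The product $\eta q$ is a constant and $\mu\ge\ymax/2$. Summing over groups in \eqref{eq:const} therefore gives $L(\mP)=\Omega(\sqrt{Jd}/N)$. Finally, $1/\eta\ge16q\ge8\sqrt{N/d}$, so $J\ge\min\{d,\frac12\ln(eN/d)\}$.
\end{proof}

\section{Proof of Theorem \ref{thm:long}}\label{app:long}

\begin{proof}
Under each forecast, \eqref{eq:key2} gives $L(\mP)\le\sum_k\E|D_k|+\kappa^2/(2bK^2)$. For the lottery, the expectation of $\sum_kD_k^2$ is at most $B^2/N$, as in Appendix \ref{app:sqrt}. By the Cauchy--Schwarz inequality, the expected loss is at most $B\sqrt{K/N}+\kappa^2/(2bK^2)$. This proves the upper bound.

For the lower bound, take two equally likely forecasts. Under forecast 1, $X_i\equiv B/N$. Under forecast 2, the capacities are given by \eqref{eq:bad} with $s_i=1/N$. Fix a partition, and let $L_1$ and $L_2$ be its two losses. Let $\theta_k=|S_k|/N$ and $G=\sum_k\sqrt{\theta_k}$. We may assume that $\bar L(\mP)$ is below a small constant depending on $p$ and $B$.

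Let $y_1$ and $p_1$ be the equilibrium total and price under forecast 1. There $y^*=\ymax$, so
\begin{equation}\label{eq:L1}
L_1\ge\frac b2(\ymax-y_1)^2\ge\frac{bp_1^2}{2\beta^2}.
\end{equation}
In particular, $y_1\ge\ymax/2$ and $p_1$ is small. Each bid is at most $\min\{\theta_kB,p_1/b\}\le\sqrt{\theta_kBp_1/b}$. Summing gives $p_1>0$ and $G=\Omega(p_1^{-1/2})$, and hence $G\ge2$.

Under forecast 2, the coefficients in \eqref{eq:baddev} have norm $\frac\mu2\sqrt{\theta(1-\theta)/N}$. At most one group has $\theta_k>\frac12$, so $\sum_k\sqrt{\theta_k(1-\theta_k)}\ge(G-1)/\sqrt2\ge G/(2\sqrt2)$. By \eqref{eq:const} and \eqref{eq:kh},
\begin{equation}\label{eq:L2}
L_2=\Omega(G/\sqrt N),\qquad\text{and so}\qquad L_2=\Omega\big((Np_1)^{-1/2}\big).
\end{equation}
Together, \eqref{eq:L1} and \eqref{eq:L2} give $L_1L_2^4=\Omega(N^{-2})$. Therefore $\bar L(\mP)=\Omega(N^{-2/5})$.
\end{proof}

\section{Proof of Theorem \ref{thm:stable}}\label{app:stable}

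Fix a forecast. For $v\in[0,1]$, let $\Pi_S(v)=\max_x\,[vx-C_S(x)]$ be the profit of $S$ as a price taker, and let $\Pi=\Pi_{[N]}$. The maximum is attained in $[0,|S|\xi]$, so $\Pi_S$ is $|S|\xi$-Lipschitz.

\begin{lemma}\label{lem:pt}
Let $v$ be the equilibrium price of a partition $\mP$. For every set $S$ and every $\theta\ge0$,
\begin{gather}
|\pi(S;\mP^S)-\Pi_S(v)|\le2\beta(|S|\xi)^2,\label{eq:pt1}\\
\Pi_S(v)\ge\theta\,\Pi(v)-\E|X(S)-\theta X|,\label{eq:pt2}\\
0\le L(\mP)\le\Pi(v)-\sum_k\pi(S_k;\mP).\label{eq:pt3}
\end{gather}
Moreover, there is a random variable $\lambda\in[0,1]$ with $\Pi(v)=\E[\lambda X]$ and $\Pi_S(v)\le\E[\lambda X(S)]$ for all $S$.
\end{lemma}

\begin{proof}
By \eqref{eq:r}, $0\le r_S\le|S|\xi$ and $0\le r_{S_k}-r_{S_k\setminus S}\le|S\cap S_k|\xi$. So the deviation changes the nonincreasing function $\sum_kr_{S_k}$ by at most $|S|\xi$. The old and new totals therefore satisfy $|y'-y|\le|S|\xi$.

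Let $x\le|S|\xi$ be the new bid of $S$, and let $g=p(y')-|p'(y')|x$. By Proposition \ref{prop:NE},
\[
\Pi_S(g)=gx-C_S(x)\le\pi(S;\mP^S)\le\Pi_S(p(y')).
\]
Both $g$ and $p(y')$ lie in $[0,1]$ and within $2\beta|S|\xi$ of $v$. This proves \eqref{eq:pt1}.

Let $z$ attain $\Pi(v)$. The bid $\theta z$ proves \eqref{eq:pt2}. Concavity of $U$ gives $W^*\le U(y)-vy+\Pi(v)$, which is \eqref{eq:pt3}.

Finally, $v$ is a subgradient of $C$ at $z$. So there is $\lambda\in[0,1]$ with mean $v$ that equals $1$ on $\{X<z\}$ and $0$ on $\{X>z\}$. For all $x$ and $S$ we have $(x-X(S))^+\ge\lambda(x-X(S))$, with equality when $S=[N]$ and $x=z$. Taking expectations proves the last claim.
\end{proof}

\begin{proof}[Proof of part 1]
In this proof, expectations include the forecast. Let $K=\lceil N^{1/3}\rceil$, and add $Kn-N<K$ dummy firms of capacity zero. Apply recursive halving, keeping $|T|=kn$ in every pair $(T,k)$. For a uniformly random split, the variance formula for sampling without replacement bounds the mean square error by $\lfloor k/2\rfloor n\xi^2/4$. At each step, fix a split that meets this bound.

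By \eqref{eq:tele}, \eqref{eq:geo} and the triangle inequality in $L^2$, we obtain a partition $\mQ$ in which {\em every} group satisfies
\[
\E|D_k|\le3\xi\sqrt n=O(N^{-2/3}).
\]
Each group has between $n-K$ and $n$ real firms. Note also that $(n\xi)^2=O(N^{-2/3})$.

{\em Efficiency.} Let $(\mP,u)$ be $\varepsilon$-stable, with equilibrium price $v$ depending on the forecast. Sum the stability condition over the groups of $\mQ$. By \eqref{eq:pt1} and \eqref{eq:pt2} with $\theta=1/K$,
\[
\sum_{S\in\mP}\bar\pi(S;\mP)+\varepsilon\ge\sum_{S\in\mQ}\bar\pi(S;\mP^S)\ge\E\,\Pi(v)-K\cdot O(N^{-2/3}).
\]
Now \eqref{eq:pt3} gives $\bar L(\mP)\le\varepsilon+O(N^{-1/3})$.

{\em Existence.} Suppose first that $n\ge2K$. Under each forecast, take $\lambda$ from Lemma \ref{lem:pt} for the partition $\mQ$, and let $u_i^0=\E[\lambda X_i]$. A group $S$ of $\mQ$ has $\mQ^S=\mQ$, so the lemma gives
\[
\sum_{i\in S}u_i^0-\bar\pi(S;\mQ)\le2\,\E|X(S)-X/K|+2\beta(n\xi)^2=O(N^{-2/3}).
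\]
Subtract the left side in equal parts from the members of $S$, of whom there are at least $n/2$. This defines an outcome with $u_i\ge u_i^0-O(N^{-4/3})$. For any set $S$ of at most $n$ firms, the lemma then gives
\[
\bar\pi(S;\mQ^S)\le\sum_{i\in S}u_i^0+2\beta n\xi^2|S|\le\sum_{i\in S}u_i+O(N^{-1/3})\frac{|S|}N .
\]
Only finitely many $N$ have $n<2K$. For these, the partition into singletons is $B$-stable, since payments are nonnegative and no set $S$ earns more than $|S|\xi$.
\end{proof}

\begin{proof}[Proof of part 2]
We use the market and the notation of Appendix \ref{app:long}. As there, we may assume that $\bar L(\mP)$ is small, so that \eqref{eq:L2} holds. Let $m=\lfloor p_1/(16\beta\xi)\rfloor$. If $m=0$, then $Np_1=O(1)$ and $L_2=\Omega(1)$, and we are done. So assume $m\ge1$, in which case $m=\Omega(Np_1)$.

Cut each group into pieces of $m$ firms and at most one smaller piece. Every piece obeys the cap. We add up the profits that the pieces would earn, each deviating alone. Under either forecast, the errors in \eqref{eq:pt1} sum to at most $2\beta m\xi B\le p_1B/8$.

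Under forecast 1, $\Pi_S(p_1)=p_1|S|\xi$. So the pieces earn at least $\frac78p_1B$, while the existing groups earn $p_1y_1\le\frac12p_1B$.

Under forecast 2, \eqref{eq:baddev} gives $\E|X(S)-\theta\mu|\le\frac\mu2\sqrt{\theta/N}$ for $\theta=|S|/N$. The sum of $\sqrt\theta$ over the pieces is at most $\sqrt{N/m}+G$. By \eqref{eq:pt1}--\eqref{eq:pt3}, the pieces earn at least the profit of the existing groups, less
\[
\frac{p_1B}8+\frac\mu2\Big(\frac1{\sqrt m}+\frac G{\sqrt N}\Big)=\frac{p_1B}8+O(L_2).
\]
The last step uses both parts of \eqref{eq:L2}.

Summing the stability condition over the pieces now gives $2\varepsilon\ge p_1B/4-O(L_2)$. Thus $p_1=O(\varepsilon+L_2)$. Since $p_1L_2^2=\Omega(1/N)$ by \eqref{eq:L2}, we conclude that $(\varepsilon+L_2)^3=\Omega(1/N)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ZJR} B.~Zhang, R.~Johari, and R.~Rajagopal, ``Competition and efficiency of coalitions in Cournot games with uncertainty,'' arXiv:1503.02479, 2015.

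\bibitem{ZJR2} B.~Zhang, R.~Johari, and R.~Rajagopal, ``Competition and coalition formation of renewable power producers,'' \emph{IEEE Trans. Power Syst.}, vol.~30, 2015. arXiv:1502.00679.

\bibitem{Yosha} O.~Yosha, ``Diversification and competition: Financial intermediation in a large Cournot--Walras economy,'' \emph{J. Econ. Theory}, vol.~75, pp.~64--88, 1997.

\bibitem{Baeyens} E.~Baeyens, E.~Bitar, P.~Khargonekar, and K.~Poolla, ``Coalitional aggregation of wind power,'' \emph{IEEE Trans. Power Syst.}, vol.~28, 2013.

\bibitem{Khazaei} H.~Khazaei and Y.~Zhao, ``Indirect mechanism design for efficient and stable renewable energy aggregation,'' arXiv:1810.02930, 2018.

\bibitem{JT} R.~Johari and J.~N. Tsitsiklis, ``Efficiency loss in Cournot games,'' MIT LIDS technical report, 2005.

\bibitem{BF} J.~Beck and T.~Fiala, ``\,`Integer-making' theorems,'' \emph{Discrete Appl. Math.}, vol.~3, pp.~1--8, 1981.

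\bibitem{DS} B.~Doerr and A.~Srivastav, ``Multicolour discrepancies,'' \emph{Combin. Probab. Comput.}, vol.~12, pp.~365--399, 2003.

\bibitem{MS} P.~Manurangsi and W.~Suksompong, ``Almost envy-freeness for groups: Improved bounds via discrepancy theory,'' arXiv:2105.01609, 2021.

\bibitem{Gur} V.~Guruswami, ``Inapproximability results for set splitting and satisfiability problems with no mixed clauses,'' \emph{Algorithmica}, vol.~38, pp.~451--469, 2004.

\bibitem{CNN} M.~Charikar, A.~Newman, and A.~Nikolov, ``Tight hardness results for minimizing discrepancy,'' in \emph{Proc. SODA}, 2011, pp.~1607--1614.

\bibitem{SZ} D.~A. Spielman and P.~Zhang, ``Hardness results for Weaver's discrepancy problem,'' arXiv:2205.01482, 2022.

\bibitem{SS} L.~S. Shapley and M.~Shubik, ``Quasi-cores in a monetary economy with nonconvex preferences,'' \emph{Econometrica}, vol.~34, pp.~805--827, 1966.

\bibitem{SW} M.~Shubik and M.~H. Wooders, ``Approximate cores of replica games and economies. Part I,'' \emph{Math. Social Sci.}, vol.~6, pp.~27--48, 1983.

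\bibitem{HK} S.~Hart and M.~Kurz, ``Endogenous formation of coalitions,'' \emph{Econometrica}, vol.~51, pp.~1047--1064, 1983.

\bibitem{Owen} G.~Owen, ``On the core of linear production games,'' \emph{Math. Program.}, vol.~9, pp.~358--370, 1975.

\bibitem{CZ} X.~Chen and J.~Zhang, ``A stochastic programming duality approach to inventory centralization games,'' \emph{Oper. Res.}, vol.~57, 2009.

\bibitem{BCJ} M.~R. Baye, K.~J. Crocker, and J.~Ju, ``Divisionalization, franchising, and divestiture incentives in oligopoly,'' \emph{Amer. Econ. Rev.}, vol.~86, pp.~223--236, 1996.

\bibitem{SY} F.~Szidarovszky and S.~Yakowitz, ``A new proof of the existence and uniqueness of the Cournot equilibrium,'' \emph{Int. Econ. Rev.}, vol.~18, pp.~787--789, 1977.

\bibitem{ABI} N.~Alon, L.~Babai, and A.~Itai, ``A fast and simple randomized parallel algorithm for the maximal independent set problem,'' \emph{J. Algorithms}, vol.~7, pp.~567--583, 1986.

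\end{thebibliography}
\end{document}
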